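# Solving linear projection equations with a projection count independent of the matrix

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $M$ be positive semidefinite and $\Omega$ closed and convex. He's basic inequality for the equation $u=P_\Omega[u-(Mu+q)]$ is extended to two different scalings of $Mu+q$ and strengthened by a curvature term. It leads to a method that uses $(\rho/\varepsilon)^{1+o(1)}$ projections to find a point within $\varepsilon$ of $\Omega$ that satisfies the variational inequality exactly against all points of $\Omega$ within distance $\rho$ of the start. If $\Omega$ is an intersection of balls of known radius $R$, then $(R/\varepsilon)^{1+o(1)}$ projections give a point within $\varepsilon$ of a solution. These counts do not depend on $M$, $q$ or the dimension. The exponent 1 is optimal for deterministic methods when the dimension is unrestricted. Only projections are counted, and exact computations with $M$ and $q$ are free.

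*Mathematics Subject Classification (2020):* 90C33, 65K15, 90C60

## 1. Introduction

This paper concerns the linear projection equation

$$\text{(LPE)}\qquad u=P_\Omega[u-F(u)],\qquad F(u)=Mu+q. \tag{1}$$

The matrix $M\in\mathbb R^{n\times n}$ may be nonsymmetric or singular, but $u^TMu\ge0$ for all $u$. The set $\Omega$ is nonempty, closed and convex. The solution set $\Omega^*$ of (1) is that of the variational inequality

$$\text{(LVI)}\qquad u\in\Omega,\qquad (v-u)^TF(u)\ge0\quad\forall v\in\Omega. \tag{2}$$

For every scaling $\alpha>0$, it is also the zero set of the residual

$$e(u,\alpha)=u-P_\Omega[u-\alpha F(u)].$$

The main theorem of He [7] states that, for $u^*\in\Omega^*$ and $e=e(u,1)$,

$$(u-u^*)^T(I+M^T)e\ge\|e\|^2+(u-u^*)^TM(u-u^*). \tag{3}$$

It gives the contractive property of his Method 4,

$$u^{k+1}=u^k-(I+\alpha M)^{-1}e(u^k,\alpha), \tag{4}$$

which is a Douglas–Rachford iteration [10]. Suppose that $\|c-u^*\|\le\rho$ and $u^0+\alpha F(u^0)=c$. Then one of the first $N$ iterates satisfies

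$$\|e(u,\alpha)\|\le\theta_N\,(\rho+\alpha\|F(u^*)\|),\qquad\theta_N=N^{-1/2}. \tag{5}$$

Halpern's iteration improves this to $\theta_N=1/N$ [9], the optimal order for fixed-point residuals [13]. See also [6] for projections onto two subspaces.

The bound (5) refers to the one scaling used in the run. The scaling that balances its two terms is $\rho/\|F(u^*)\|$, which is unknown and can have any size. Self-adaptive rules for $\alpha$ converge [8], but come with no data-independent count. Other known estimates depend on the data in other ways. The $O(1/N)$ gap bounds for projection and contraction methods contain $\|M\|$ [3]. The linear rates for minimization over strongly convex sets deteriorate as the gradient at the solution becomes small [15]. (For smooth minimization over such sets with a linear optimization oracle, see [17].) Cutting-plane bounds depend on $n$. The normalized subgradient method has a data-independent estimate, but needs $(\rho/\varepsilon)^2$ steps [12, Sect. 3.2].

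Our aim is to remove the dependence on the data while keeping the exponent 1. For every $M$, $q$ and $n$, we show that $N$ projections suffice for the following, with $\theta_N=N^{-1+o(1)}$.

- If a solution lies within a known distance $\rho$ of $c$, one point satisfies (5) **for all $\alpha>0$ simultaneously**.
- That point is within $\theta_N\rho$ of $\Omega$, and satisfies the inequality in (2) exactly for all $v\in\Omega$ with $\|v-c\|\le\rho$.
- If $\Omega$ is an intersection of balls of known radius $R$, a point within $\theta_NR$ of $\Omega^*$ can be found.

To our knowledge, no bounds of this order that are uniform in $M$, $q$ and $n$ were available.

Section 2 explains the idea, and Sect. 3 extends (3). The methods are described in Sect. 4. Section 5 proves the upper and lower bounds, and Sect. 6 discusses extensions and limitations. All norms are Euclidean, and constants in $O(\cdot)$ are absolute. For $t\ge3$ we put

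$$\mathcal N(t)=t\exp\big(C\sqrt{\log t\,\log\log t}\,\big)=t^{1+o(1)},$$

where $C$ is a sufficiently large absolute constant.

## 2. Motivation

Let $F(u)=(u_1,\delta)$ in the plane, with $\delta>0$ small. If $\Omega$ is the unit disc, then $\|F(u^*)\|=\delta$. Starting at the origin, (4) travels towards $u^*=(0,-1)$ in steps of length $\alpha\delta$, as long as $\alpha\delta$ is small. If the disc is centred at $(2,0)$ instead, then $\|F(u^*)\|\ge1$, and (5) is useless for $\alpha=1/\delta$. So the balanced scaling cannot be read from $M$ and $q$. It has to be found by projections.

Suppose that $c=0\in\Omega$ and $\rho=1$. For small $\mu>0$, let $u_\alpha$ solve

$$\alpha F(u)+\nabla g(u)=0,\qquad g(u)=\frac1{2\mu}\operatorname{dist}^2(u,\Omega)+\frac\mu2\|u\|^2 .$$

Approximating $u_\alpha$ costs about $1/\mu$ projections. We shall see that $g(u_\alpha)$ is nondecreasing in $\alpha$, and that it suffices to make it close to $8\mu$.

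Root finding of this type underlies level-set methods [2], whose super-optimal, nearly feasible points are the model for our accuracy criterion. Bisection on $\log\alpha$ costs a double logarithm of the search range, as in the step-size search of [4]. That range, however, depends on $M$ and $q$.

We let a more strongly regularized problem, which is $K$ times cheaper, propose the next $\alpha$. Each proposal either locates $\alpha$ up to a bounded factor or removes a fraction of order $1/K$ from the remaining range of *values* of $g$. The cheaper problem is treated in the same way. The regularization is that of the proximal method of multipliers [14], and nested regularization has been used for a different purpose in [1]. To analyse the proposals, we need a version of (3) that compares different scalings.

## 3. The main theorem

We call $\Omega$ *$R$-convex* if it is an intersection of closed balls of radius $R$. By convention, every closed convex set is $\infty$-convex.

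Two standard facts [16] are needed. Let $w,w'\in\Omega$, $t\in[0,1]$ and $w_t=(1-t)w+tw'$. If $o$ is the centre of one of the balls, then $\|w_t-o\|^2\le R^2-t(1-t)\|w-w'\|^2$. Hence

$$\|v-w_t\|\le\frac{t(1-t)}{2R}\|w-w'\|^2\quad\Longrightarrow\quad v\in\Omega. \tag{6}$$

If $p$ is an outer normal at $w$, that is $w=P_\Omega(w+p)$, then letting $t\to0$ in (6) gives

$$p^T(w-w')\ge\frac{\|p\|}{2R}\|w-w'\|^2. \tag{7}$$

A *trial* is a tuple $T=(\alpha,u,w,p)$, where $\alpha>0$, $u\in\mathbb R^n$, $w\in\Omega$ and $p$ is an outer normal at $w$. Its residuals are

$$r=u-w,\qquad s=\alpha F(u)+p.$$

For two trials put

$$B(T,T')=s^T(u-u')-p^T(r-r').$$

**Theorem 1.** *Let $\Omega$ be $R$-convex, $0<R\le\infty$. Any two trials satisfy*

$$\frac{B(T,T')}{\alpha}+\frac{B(T',T)}{\alpha'}\ \ge\ (u-u')^TM(u-u')+\Big(\frac{\|p\|}\alpha+\frac{\|p'\|}{\alpha'}\Big)\frac{\|w-w'\|^2}{2R}. \tag{8}$$

*Proof.* By the definitions of $r$ and $s$,

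$$B(T,T')=\alpha F(u)^T(u-u')+p^T(w-w').$$

Divide by $\alpha$, add the same identity with the trials exchanged, and use (7). □

*Remark.* Take $T=(1,u,u-e,e-F(u))$ and $T'=(1,u^*,u^*,-F(u^*))$. Then $r=s=e$ and $r'=s'=0$, so (8) becomes

$$(u-u^*)^T(I+M^T)e\ge\|e\|^2+(u-u^*)^TM(u-u^*)+\frac{\|F(u)-e\|+\|F(u^*)\|}{2R}\|u-e-u^*\|^2 .$$

For $R=\infty$ this is (3). The proof is as elementary as He's and uses the same property of the projection. The gain is that neither trial has to be a solution and that $\alpha/\alpha'$ is arbitrary.

## 4. The methods and their contractive properties

A *model* of modulus $\sigma\in(0,1]$ is a pair of quadratic functions $Q_1,Q_2$ with Hessian $\sigma I$. Their minimizers $x,y$ form its *centre* $(x,y)$. Define

$$w(u)=P_\Omega(u+\sigma y),\qquad p(u)=\frac{u+\sigma y-w(u)}\sigma,$$

$$g(u)=p(u)^T(u-w(u))+Q_1(u)-Q_2(p(u))=\frac{\operatorname{dist}^2(u+\sigma y,\Omega)}{2\sigma}+Q_1(u)-Q_2(0).$$

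The map $p$ is $(1/\sigma)$-Lipschitz. The function $g$ is $\sigma$-strongly convex, and $\nabla g=p+\nabla Q_1$ is $(\sigma+1/\sigma)$-Lipschitz. Let $u_\alpha$ be the unique zero of $\alpha F+\nabla g$, and put

$$p_\alpha=p(u_\alpha),\qquad z_\alpha=(u_\alpha,p_\alpha),\qquad\varphi(\alpha)=g(u_\alpha).$$

**Lemma 1.** *For $\alpha\le\beta$,*

$$\frac\sigma2\|z_\alpha-z_\beta\|^2\le\varphi(\beta)-\varphi(\alpha). \tag{9}$$

*Let primes denote a second model, with $D_i=Q_i'-Q_i\ge0$ for $i=1,2$. Then, for all $\alpha,\beta>0$,*

$$(\alpha-\beta)\big(\varphi'(\beta)-\varphi(\alpha)\big)\le\alpha D_1(u_\alpha)+\beta D_2(p_\alpha), \tag{10}$$

$$\frac{\sigma+\sigma'}2\|z_\alpha-z'_\alpha\|^2\le D_1(u_\alpha)+D_2(p_\alpha). \tag{11}$$

*Proof.* The trial $T=(\alpha,u_\alpha,w(u_\alpha),p_\alpha)$ has $r=\nabla Q_2(p)$ and $s=-\nabla Q_1(u)$. Let $T'$ be the corresponding trial of the second model at $\beta$. Expanding the quadratics gives

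$$s^T(u-u')=Q_1(u')-Q_1(u)-\tfrac\sigma2\|u-u'\|^2,$$

$$(p-p')^Tr'=Q_2'(p)-Q_2'(p')-\tfrac{\sigma'}2\|p-p'\|^2.$$

These identities and their symmetric counterparts yield

$$\begin{aligned}
B(T,T')&=\varphi'(\beta)-\varphi(\alpha)-D_1(u')+D_2(p)-\tfrac\sigma2\|u-u'\|^2-\tfrac{\sigma'}2\|p-p'\|^2,\\
B(T',T)&=\varphi(\alpha)-\varphi'(\beta)+D_1(u)-D_2(p')-\tfrac{\sigma'}2\|u-u'\|^2-\tfrac\sigma2\|p-p'\|^2.
\end{aligned}$$

Theorem 1 gives $\beta B(T,T')+\alpha B(T',T)\ge0$. Dropping nonpositive terms proves (10). The case $\alpha=\beta$ gives (11). For identical models we obtain

$$(\beta-\alpha)(\varphi(\beta)-\varphi(\alpha))\ge(\alpha+\beta)\tfrac\sigma2\|z_\alpha-z_\beta\|^2,$$

which implies (9). □

Fix $0<\mu\le1/100$ and set

$$L=\log\frac1\mu,\qquad d=\Big\lceil\sqrt{L/\log L}\,\Big\rceil,\qquad K=\mu^{-1/d},\qquad\Lambda=24K+1,$$

$$\sigma_j=\mu K^j,\qquad\tau_j=\mu8^{-j},\qquad\eta=\frac{\tau_d}{100K}.$$

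Then $K\ge2$, $\sigma_d=1$, $2^d\le1/\mu$ and $\eta\ge\mu^5/100$.

**Method 1** (evaluation at a given $\alpha$). Let $J=(I+\nabla g)^{-1}$. Starting from $\zeta^0=0$, iterate

$$u^k+\alpha F(u^k)=\zeta^k,\qquad\zeta^{k+1}=(2J-I)\big(u^k-\alpha F(u^k)\big).$$

This is (4) with $J$ in place of $P_\Omega$ and with step length 2. One application of $J$ needs one projection, since substitution shows that

$$J(\xi)=\frac{\xi+\sigma x-p}{1+\sigma},\qquad\text{where}\quad p=\frac{v-P_\Omega v}{\sigma+(1+\sigma)^{-1}},\quad v=\frac{\xi+\sigma x}{1+\sigma}+\sigma y.$$

To *evaluate at $\alpha$* means to compute an iterate $\hat u_\alpha$, together with $\hat z_\alpha=(\hat u_\alpha,\hat p_\alpha)=(\hat u_\alpha,p(\hat u_\alpha))$ and $\hat\varphi(\alpha)=g(\hat u_\alpha)$, such that

$$\|\hat z_\alpha-z_\alpha\|\le\eta,\qquad|\hat\varphi(\alpha)-\varphi(\alpha)|\le\eta,\qquad\alpha\|F(\hat u_\alpha)-F(u_\alpha)\|\le\eta. \tag{12}$$

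An interval $[a',b']\subset[a,b]$ is an *$(\ell,\tau)$-bracket* of $\varphi$ in $[a,b]$ if

$$\big(a'=a\ \text{ or }\ \varphi(a')\le\ell+\tau\big)\quad\text{and}\quad\big(b'=b\ \text{ or }\ \varphi(b')\ge\ell-\tau\big).$$

**Method 2** (search at depth $j$, $0\le j\le d$). The input is a model of modulus $\sigma=\sigma_j$, an interval $[a,b]\subset(0,\infty)$ and a level $\ell$. Put $\tau=\tau_j$.

1. Evaluate at $a$ and $b$. If $\hat\varphi(a)\ge\ell-\tau/2$, return $[a,a]$. Otherwise, if $\hat\varphi(b)\le\ell+\tau/2$, return $[b,b]$.

2. Put $\ell'=(\hat\varphi(a)+\hat\varphi(b))/2$. Find an $(\ell',\tau/8)$-bracket $[\beta_-,\beta_+]$ in $[a,b]$ of the following function $\varphi'$.

   If $j<d$, then $\varphi'$ belongs to the model $Q_i'=Q_i+D_i$, where
   $$D_1(u)=\tfrac{(K-1)\sigma}2\|u-\hat u_a\|^2,\qquad D_2(p)=\tfrac{(K-1)\sigma}2\|p-\hat p_b\|^2.$$
   Use Method 2 at depth $j+1$.

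   If $j=d$, let $u'_\beta$ solve $\beta F(u)+\hat p_b+\nabla Q_1(u)=0$, and put
   $$\varphi'(\beta)=\hat p_b^T\big(u'_\beta-w(\hat u_b)\big)+Q_1(u'_\beta)-Q_2(\hat p_b).$$
   This function is explicit and continuous. A bracket with $\beta_-=\beta_+$ therefore exists and is found without projections.

3. Evaluate at $\gamma_-=\max\{a,\beta_-/\Lambda\}$ and $\gamma_+=\min\{b,\Lambda\beta_+\}$. If $\hat\varphi(\gamma_-)\ge\ell$, replace $b$ by $\gamma_-$ and go to Step 1. Otherwise, if $\hat\varphi(\gamma_+)\le\ell$, replace $a$ by $\gamma_+$ and go to Step 1. Otherwise return $[\gamma_-,\gamma_+]$.

**Theorem 2.** (i) *The iterates of Method 1 satisfy*

$$\|u^k-u_\alpha\|^2+\alpha^2\|F(u^k)-F(u_\alpha)\|^2\le(1-2\sigma/3)^{2k}\,\|u_\alpha-\nabla g(u_\alpha)\|^2.$$

(ii) *Whenever Method 2 goes back to Step 1, the new value of $\varphi(b)-\varphi(a)$ is at most $1-1/(14K)$ times the old one. The method returns an $(\ell,\tau_j)$-bracket $[a',b']$ in its input interval, with $b'/a'\le\Lambda^{2(d+1-j)}$.*

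*Proof.* (i) Positive semidefiniteness gives

$$\|(I-\alpha M)h\|^2\le\|h\|^2+\alpha^2\|Mh\|^2\le\|(I+\alpha M)h\|^2 .$$

If $g$ is $\sigma$-strongly convex with $\kappa$-Lipschitz gradient, then $2J-I$ has Lipschitz constant at most $\max\{\frac{1-\sigma}{1+\sigma},\frac{\kappa-1}{\kappa+1}\}$ [5, Theorem 1]. For $\kappa=\sigma+1/\sigma$ this is at most $1-2\sigma/3$. Thus $\zeta^k\mapsto\zeta^{k+1}$ contracts by that factor. Its fixed point is $u_\alpha-\nabla g(u_\alpha)$, and (i) follows.

(ii) We use downward induction on $j$. First we show that, for $\alpha\in[a,b]$ and $\beta>0$,

$$(\alpha-\beta)\big(\varphi'(\beta)-\varphi(\alpha)\big)\le2K\Big[\alpha\big(\varphi(\alpha)-\varphi(a)+\eta\big)+\beta\big(\varphi(b)-\varphi(\alpha)+\eta\big)\Big]. \tag{13}$$

For $j<d$, (9) and (12) give

$$D_1(u_\alpha)\le K\sigma(\|u_\alpha-u_a\|^2+\eta^2)\le2K(\varphi(\alpha)-\varphi(a)+\eta).$$

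Similarly $D_2(p_\alpha)\le2K(\varphi(b)-\varphi(\alpha)+\eta)$. So (13) follows from (10).

For $j=d$ we have $\sigma=1$. Let $T$ be the trial of the model at $\alpha$, and let $T'=(\beta,u'_\beta,w(\hat u_b),\hat p_b)$. Then $s'=-\nabla Q_1(u')$ and $r'=\nabla Q_2(p')+u'-\hat u_b$. With $z'=(u',p')$, the expansions in Lemma 1 give

$$\begin{aligned}
B(T,T')&=\varphi'(\beta)-\varphi(\alpha)-\tfrac12\|z_\alpha-z'\|^2+(p-p')^T(u'-\hat u_b),\\
B(T',T)&=\varphi(\alpha)-\varphi'(\beta)-\tfrac12\|z_\alpha-z'\|^2.
\end{aligned}$$

Splitting $u'-\hat u_b=(u'-u)+(u-\hat u_b)$, we get

$$(p-p')^T(u'-\hat u_b)\le\tfrac12\|z_\alpha-z'\|^2+\tfrac12\|z_\alpha-\hat z_b\|^2.$$

The last term is at most $2(\varphi(b)-\varphi(\alpha)+\eta)$, by (9) and (12). Theorem 1 again yields (13).

Now suppose that Step 2 is reached, and put $\Delta=\varphi(b)-\varphi(a)$. Then $\Delta>\tau-2\eta\ge0.99\tau$, so

$$\eta\le\frac\Delta{99K},\qquad\eta+\frac\tau8\le\frac\Delta6.$$

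If $\gamma_+<b$, then $\gamma_+=\Lambda\beta_+$ and $\beta_+<b$. The bracket property gives $\varphi'(\beta_+)\ge\varphi(a)+\Delta/3$. Put $t=\varphi(\gamma_+)-\varphi(a)$. With $\alpha=\gamma_+$ and $\beta=\beta_+$, (13) implies

$$(\Lambda-1)(\Delta/3-t)\le2K\,[\Lambda(t+\eta)+\Delta+\eta]. \tag{14}$$

Since $\Lambda-1=24K$ and $K\ge2$, this gives $\Delta/4\le3K(t+\eta)$. Hence $t\ge\Delta/(14K)$.

If $\gamma_->a$, then $\beta_-=\Lambda\gamma_-$ and $\varphi'(\beta_-)\le\varphi(b)-\Delta/3$. Taking $\alpha=\gamma_-$ and $\beta=\beta_-$ in (13) gives (14) with $t=\varphi(b)-\varphi(\gamma_-)$.

Consequently $\varphi$ increases by at most $(1-1/(14K))\Delta$ on each of $[a,\gamma_-]$ and $[\gamma_+,b]$. This also holds when the interval is a single point. The contraction follows, and so does termination, because Step 2 requires $\Delta\ge0.99\tau$.

The tests in Step 3 keep the current interval an $(\ell,\eta)$-bracket in the input interval. Each possible output is therefore an $(\ell,\tau)$-bracket. Finally, $\gamma_+/\gamma_-\le\Lambda^2\beta_+/\beta_-$ gives the bound on the ratio. □

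The complete method assumes $0\in\Omega$ and starts from the model $Q_1=Q_2=\frac\mu2\|\cdot\|^2$. For this model,

$$\varphi(\alpha)=\tfrac\mu2\|z_\alpha\|^2,\qquad\hat\varphi(\alpha)=\tfrac\mu2\|\hat z_\alpha\|^2.$$

Let $Z$ be the zero set of $F$, and let $h_\alpha$ solve $h+\alpha F(h)=0$. The point $h_\alpha$ depends continuously on $\alpha$, and $\|h_\alpha\|\le\alpha\|q\|$.

**Method 3** (solution of the LPE).

1. If $q=0$, return $0$. Otherwise choose $\omega>0$ such that $\|F(u)\|\le\omega$ implies $Z\ne\emptyset$ and $\operatorname{dist}(u,Z)\le\mu$. If $Z\neq\emptyset$, take $\mu$ times the least positive singular value of $M$. If $Z=\emptyset$, take $\frac12\min\|F\|$.

2. Put $a=\mu/\|q\|$. Choose $b\ge a$ with $\|h_b\|\le11$ and with either $\|h_b\|\ge10$ or $b\ge10/\omega$. This is possible by continuity and needs no projection.

3. Evaluate at $b$. If $\hat\varphi(b)\le8\mu$, return the point of $Z$ nearest to $\hat u_b$.

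4. Apply Method 2 at depth 0 to $[a,b]$ with $\ell=8\mu$. Evaluate at the endpoints of the returned interval. Then bisect it at geometric midpoints, comparing $\hat\varphi$ with $8\mu$. Return $\hat u_\alpha$ as soon as one of these evaluations gives $6\mu\le\hat\varphi(\alpha)\le10\mu$.

## 5. Convergence

**Theorem 3.** *Let $M$ be positive semidefinite, $\Omega$ nonempty, closed and convex, $c\in\mathbb R^n$ and $0<\varepsilon\le\rho/3$. With at most $\mathcal N(\rho/\varepsilon)$ projections onto $\Omega$, one can find a point $u$ with the following properties.*

(a) *We have $\operatorname{dist}(u,\Omega)\le\varepsilon$, and either $F(u)=0$ or*

$$(v-u)^TF(u)>0\qquad\text{for all }v\in\Omega\text{ with }\|v-c\|\le\rho .$$

(b) *If $u^*\in\Omega^*$ and $\|u^*-c\|\le\rho$, then*

$$\|e(u,\alpha)\|\le\frac{3\varepsilon}\rho\big(\rho+\alpha\|F(u^*)\|\big)\qquad\text{for all }\alpha>0.$$

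*Proof.* Replace $c$ by $P_\Omega c$, which increases no distance to a point of $\Omega$. After a translation and division of $u$ and $F$ by $\rho$, we may assume $c=0\in\Omega$ and $\rho=1$. Run Method 3 with $\mu=\min\{\varepsilon/5,1/100\}$.

*Sizes.* In the initial model, monotonicity of $F$ at $u_\alpha$ and $h_\alpha$ gives

$$\|h_\alpha\|^2+u_\alpha^T\nabla g(u_\alpha)\le h_\alpha^T\big(u_\alpha+\nabla g(u_\alpha)\big)\le2\|h_\alpha\|\|z_\alpha\|.$$

Since $0\in\Omega$, we have $p_\alpha^Tw(u_\alpha)\ge0$, and so $u_\alpha^T\nabla g(u_\alpha)\ge\mu\|z_\alpha\|^2$. Therefore

$$\tfrac12\|h_\alpha\|\le\|z_\alpha\|\le\tfrac2\mu\|h_\alpha\|. \tag{15}$$

In particular $\varphi(a)\le2\mu$. By (9), $\|z_\alpha\|\le\|z_b\|\le22/\mu$ on $[a,b]$.

We claim that, in every call at depth $j$, the centre and all $z_\alpha$ on the input interval have norm at most $A_j=4^j\cdot22/\mu$. Assume this at depth $j<d$. Then $\|(\hat u_a,\hat p_b)\|\le2A_j$, and the new centre is a convex combination of this point and the old centre. By (11),

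$$\|z'_\alpha-z_\alpha\|\le\|z_\alpha-(\hat u_a,\hat p_b)\|\le3A_j.$$

This proves the claim. Note that $A_j\le22\mu^{-3}$ for all $j\le d$.

It follows that $\|\nabla g(u_\alpha)\|\le3A_j$. Since $\nabla g$ is $(2/\mu)$-Lipschitz, it is bounded on the ball $\|u\|\le A_j+1$ by a number $G=\mu^{-O(1)}$ depending only on $\mu$.

*Count.* By these bounds and Theorem 2(i), an evaluation at depth $j$ needs $O(L/\sigma_j)$ projections. In each call of Method 2, the initial value of $\Delta$ is at most $2GA_j$, while $\tau_j\ge\mu^4$. By Theorem 2(ii), the call makes $O(KL)$ passes. Its cost $N_j$ thus satisfies

$$N_j\le C_1KL\,(L/\sigma_j+N_{j+1}),\qquad N_{d+1}=0,$$

with an absolute constant $C_1$. Since $\sigma_j=\mu K^j$,

$$N_0\le\frac{KL}\mu\sum_{j=0}^d(C_1L)^{j+1}=\frac1\mu\exp O\big(\sqrt{L\log L}\big). \tag{16}$$

The interval returned in Step 4 of Method 3 has $\varphi(a')\le9\mu$, $\varphi(b')\ge7\mu$ and $\log(b'/a')=O(L)$. Until the bisection stops, its left endpoint has $\hat\varphi<6\mu$ and its right endpoint has $\hat\varphi>10\mu$.

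For $\alpha<\beta$ in this interval, monotonicity gives

$$\big(\nabla g(u_\alpha)-\tfrac\alpha\beta\nabla g(u_\beta)\big)^T(u_\alpha-u_\beta)\le0.$$

Strong convexity then gives $\mu\|u_\alpha-u_\beta\|\le(1-\alpha/\beta)G$. Hence

$$\varphi(\beta)-\varphi(\alpha)\le G^2\mu^{-1}\log(\beta/\alpha).$$

The bisection therefore stops after $O(L)$ evaluations. Together with (16), this proves the count.

*Return in Step 3.* Here $\|\hat z_b\|\le4$, so (15) gives $\|h_b\|<10$. Thus $b\ge10/\omega$. Also

$$b\|F(\hat u_b)\|\le\|p_b+\mu u_b\|+\eta\le10.$$

So $Z$ is nonempty, and the returned zero of $F$ lies within $\mu$ of $\hat u_b$. Since $\operatorname{dist}(\hat u_b,\Omega)=\mu\|\hat p_b\|\le4\mu$, it lies within $5\mu$ of $\Omega$. Both (a) and (b) follow. They are immediate for a return in Step 1.

*Return in Step 4.* Let $\bar\alpha$ be the final scaling and $u$ the output. Put $w=P_\Omega u$, $p=(u-w)/\mu$, $z=(u,p)$ and $s=\bar\alpha F(u)+p$. By the stopping test and (12),

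$$3\le\|z\|\le5,\qquad\|s+\mu u\|\le3\eta\le\mu.$$

Thus $\|u-w\|\le5\mu$ and $\|s\|\le6\mu$. For $v\in\Omega$ with $\|v\|\le1$,

$$\begin{aligned}
\bar\alpha F(u)^T(u-v)&=s^T(u-v)-\mu\|p\|^2-p^T(w-v)\\
&\le\mu\big(-\|z\|^2+2\|z\|+1\big)\le-2\mu.
\end{aligned} \tag{17}$$

This proves (a).

For (b), use (2) at $u^*$, monotonicity, and (17) with $v=u^*$:

$$-5\mu\|F(u^*)\|\le F(u^*)^T(u-u^*)\le F(u)^T(u-u^*)\le-2\mu/\bar\alpha.$$

Hence $1/\bar\alpha\le\frac52\|F(u^*)\|$. Given $\alpha>0$, put $t=\alpha/\bar\alpha$. Then $w=P_\Omega(w+tp)$ and $u-\alpha F(u)=w+tp+(u-w)-ts$. Nonexpansiveness of $P_\Omega$ gives

$$\|e(u,\alpha)\|\le2\|u-w\|+t\|s\|\le10\mu+15\mu\alpha\|F(u^*)\|.\qquad\square$$

If $\Omega$ lies within distance $\rho$ of $c$, part (a) is a backward error bound. The point $u$ solves (1) exactly, with the original $M$ and $q$, on the set $\operatorname{conv}(\Omega\cup\{u\})$. This set is within Hausdorff distance $\varepsilon$ of $\Omega$. Curvature turns the backward error into a bound on the distance to a solution.

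**Theorem 4.** *Let $M$ be positive semidefinite, and let $\Omega$ be $R$-convex with known $R<\infty$. For $0<\delta\le R/3$, at most $2\mathcal N(32R/\delta)$ projections suffice to find $w\in\Omega$ with $\operatorname{dist}(w,\Omega^*)\le\delta$.*

*Proof.* Solutions exist because $\Omega$ is compact. Suppose that $\|c-u^*\|\le\rho\le2R$ for some $u^*\in\Omega^*$. Let $u$ be given by Theorem 3, and put $w=P_\Omega u$. We include this extra projection in the count by enlarging $C$. We claim that

$$\operatorname{dist}(w,\Omega^*)\le\sqrt{2R\varepsilon}+\varepsilon. \tag{18}$$

Write $D=\|w-u^*\|$. Monotonicity and (a) give $F(u^*)^T(u-u^*)\le0$. By (7),

$$\frac{\|F(u^*)\|}{2R}D^2\le F(u^*)^T(w-u^*)\le\varepsilon\|F(u^*)\|.$$

This proves (18) if $F(u^*)\ne0$.

If $F(u^*)=0$, monotonicity excludes the strict alternative in (a), so $F(u)=0$. We may assume $t:=2R\varepsilon/D^2<1$, since otherwise (18) is clear. The point $u_t=(1-t)u+tu^*$ is a zero of $F$. Its distance from $(1-t)w+tu^*$ is at most $(1-t)\varepsilon=t(1-t)D^2/(2R)$. By (6) it belongs to $\Omega$, and hence to $\Omega^*$. Since $\|w-u_t\|\le tD+\varepsilon\le\sqrt{2R\varepsilon}+\varepsilon$, (18) follows.

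With $\varepsilon=\rho^2/(32R)$, (18) gives $\operatorname{dist}(w,\Omega^*)\le\rho/2$. Start with $c=P_\Omega0$ and $\rho=2R$. Replace $(c,\rho)$ by $(w,\rho/2)$ until $\rho\le\delta$. A stage costs at most $\mathcal N(32R/\rho)$. Since $\mathcal N(t)/t$ is increasing, these costs sum to at most $2\mathcal N(32R/\delta)$. □

The exponent 1 cannot be lowered in any of these statements. The proof uses the resisting oracle technique of Nemirovsky and Yudin [11].

**Theorem 5.** *Let $N\ge1$, $m=2N+2$, and $F(u_1,u_2)=(0,u_2)$ on $\mathbb R^m\times\mathbb R^m$. Consider any deterministic method that accesses $\Omega$ only through at most $N$ projections. There is an $R$-convex set $\Omega\subset\{\|v\|\le2\}$, with $R=34N$, on which its output $u$ satisfies*

$$\operatorname{dist}(u,\Omega^*)\ge\frac R{136N},\qquad\sup_{\alpha>0}\|e(u,\alpha)\|>\frac1{16N}.$$

*Moreover, if $(v-u)^TF(u)\ge0$ for all $v\in\Omega$, then $\operatorname{dist}(u,\Omega)>1/(16N)$.*

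*Proof.* We may assume that there are exactly $N$ queries $x^0,\dots,x^{N-1}$. We choose orthonormal vectors $a^0,\dots,a^N$ in the first factor and $b^0,\dots,b^{N-1}$ in the second. The vectors $a^k,b^k$ are chosen after the query $x^k$, orthogonal to $x^0,\dots,x^k$. The vector $a^N$ is chosen last, orthogonal to all queries and to the output. The dimension permits these choices.

Put $\theta=1/(16N)$ and

$$v^k=\frac1{\sqrt N}\Big(\sum_{i<k}a^i+\frac{a^k+b^k}2\Big)\quad(k<N),\qquad v^N=\frac1{\sqrt N}\sum_{i<N}a^i+a^N,$$

$$S_k=\operatorname{conv}\{v^0,\dots,v^k\},\qquad\psi_k(x)=\operatorname{dist}^2(x,S_k)+\theta^2\|x\|^2,\qquad\Omega_k=\{\psi_k\le4\theta^2\}.$$

Answer $x^k$ by $P_{\Omega_k}x^k$, and let $\Omega=\Omega_N$.

*The answers are consistent with $\Omega$.* Let $W$ be the orthogonal complement of $\{v^l-v^k:l>k\}$. It contains $x^k$ and $S_k$. For $x\in W$ and $y=P_{S_k}x$, we have

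$$(x-y)^T(v^l-y)=(x-y)^T(v^k-y)\le0\qquad(l>k).$$

Thus $P_{S_N}x=y$, so $\psi_N$ and $\psi_k$ have the same values and gradients on $W$. The set $\Omega_k$ is invariant under reflection in $W$, and hence $P_{\Omega_k}x^k\in W$. Since $\psi_k(v^0)<4\theta^2$, this projection satisfies the Kuhn–Tucker conditions. They hold equally with $\psi_N$, so $P_{\Omega_k}x^k=P_\Omega x^k$.

*The set is $R$-convex.* At a boundary point $y$, we have $\|\nabla\psi_N(y)\|\le4\theta+4\theta^2$. Strong convexity gives

$$\nabla\psi_N(y)^T(x-y)+\theta^2\|x-y\|^2\le0\qquad\forall x\in\Omega.$$

So $\Omega$ lies in a ball tangent to it at $y$, of radius at most $2/\theta+2\le R$. Enlarge these tangent balls to radius $R$. They lie in the supporting half-spaces, so their intersection is $\Omega$.

*The output is inaccurate.* We claim that

$$\operatorname{dist}(x,\Omega)\le\theta,\quad\|x_2\|\le\theta\qquad\Longrightarrow\qquad x^Ta^N\ge\tfrac14. \tag{19}$$

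Such an $x$ is within $3\theta$ of a convex combination $y=\sum t_kv^k$. Then $(1-t_N)/(2N)\le\|y_2\|\le4\theta$, so $t_N\ge1/2$. Hence $x^Ta^N\ge1/2-3\theta\ge1/4$.

We have $v^N\in\Omega$ and $(v^N-x)^TF(x)=-\|x_2\|^2$. Thus any $x$ satisfying the inequality in (2) has $x_2=0$. Since $u^Ta^N=0$, (19) proves the last assertion. Applied to the solutions, it also gives $\operatorname{dist}(u,\Omega^*)\ge1/4=R/(136N)$.

Finally, suppose that $\|e(u,\alpha)\|\le\theta$ for all $\alpha$. Then $\operatorname{dist}(u,\Omega)\le\theta$. For $w=u-e(u,\alpha)$, the projection inequality gives $F(u)^T(w-v^N)\le4\theta/\alpha$. Therefore $\|u_2\|^2\le\theta\|u_2\|+4\theta/\alpha$. Letting $\alpha\to\infty$ gives $\|u_2\|\le\theta$, which contradicts (19). □

## 6. Extensions and conclusions

Theorems 3 and 4 remain true for any continuous monotone map $F:\mathbb R^n\to\mathbb R^n$, provided that computations involving only $F$ are still free. In (8), the term containing $M$ becomes $(u-u')^T(F(u)-F(u'))$, and $q$ is read as $F(0)$. The equation $u+\alpha F(u)=\zeta$ has a unique solution, which depends continuously on $\alpha$. The zero set of $F$ is closed and convex. The defining property of $\omega$ is needed only for $\|u\|\le4$, where a suitable $\omega$ exists by compactness. The rest of the proofs uses only monotonicity.

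The results count projections in exact arithmetic. The cost of the linear systems and of the scalar searches involving only $M$ and $q$ is not bounded here.

If Method 2 is omitted from Step 4 of Method 3, the same analysis gives

$$O\big(\mu^{-1}L\,[L+\log(2+\log(b/a))]\big)$$

projections. This simpler variant is preferable for moderately scaled data, but its bound is not uniform because $b/a$ depends on $M$ and $q$. Method 2 removes that dependence at the price of a subpolynomial factor. Whether this factor can be reduced to a power of $\log(\rho/\varepsilon)$, or to a constant, remains open.
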